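# Additive prediction rules have linear capacity only at finite rank: Case study of unicolor clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictors add up one term per feature and compare the sum with a threshold. The $\ell_1$ regions that Huynh and Hormozdiari use for disorder prediction are an example. We determine exactly when the VC dimension of such rules grows at most linearly with the number $d$ of features. Suppose that each term is chosen independently from an arbitrary family $F$ of real functions and that the threshold is free. We prove that the VC dimension is $O(d)$ **if and only if $F$ spans a finite-dimensional space**. No regularity assumption is needed.

If $F$ consists of continuous functions on a path-connected space, or takes only finitely many values, there is also a gap: the VC dimension is either $O(d)$ or $\Omega(d\log d)$. Without such an assumption, it can be superlinear by an arbitrarily slowly growing factor.

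As consequences, $\ell_p$ balls with $0<p<\infty$ have linear VC dimension exactly when $p$ is an even integer. Likelihood-ratio tests between products of positive densities have at most linear VC dimension exactly when the densities lie in an exponential family. The proof uses a code with many disjoint repair groups, which lets one coordinate act as if it were evaluated at many inputs at once.

## 1 Introduction

Predicting a disorder from genetic data requires fitting a rule with many features to relatively few samples. Huynh and Hormozdiari [1] proposed to search for a *unicolor cluster*: a ball, in a selected set of dimensions, that contains many affected cases and no unaffected control. They call this problem Unicolor Clustering with Dimensionality Reduction (UCDR), and its weighted version WUCDR. They allow any metric, prefer $\ell_1$ because it agrees with the additive model of genetics, and limit the number of dimensions to avoid overfitting.

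This raises a basic question. Does the number of dimensions measure the capacity of an additive rule to overfit, and does the answer depend on the distance?

The standard distribution-free measure of capacity is the Vapnik–Chervonenkis (VC) dimension [2]. For a class of VC dimension $V\ge2$, every learning method needs $\Omega(V/\varepsilon)$ samples in the worst case to make both false positives and false negatives rarer than a small $\varepsilon$. This holds even when the class contains a perfect predictor [3].

**Capacity of distance-based regions:** Thresholding a linear space of functions gives VC dimension at most the dimension of that space [4]. Euclidean balls in $\mathbb R^d$ have VC dimension $d+1$ [5], and cubes have VC dimension $\lfloor(3d+1)/2\rfloor$ [6, 7]. Despres [6] asked about the other $\ell_p$ norms. For $\ell_1$, Bhusal et al. [8] recently proved a lower bound of $5\lfloor d/3\rfloor$ and an upper bound of $O(d\log d)$.

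An extra logarithmic factor is known to occur for threshold networks [9, 10], for certain unions of concepts [11, 12], and for boxes on a torus [13]. These are the closest precedents for our lower bounds. Each of those proofs uses the particular shape of its building blocks.

**Additive capacity problem:** We ask for a criterion that covers every additive rule. *Which families of one-feature terms give VC dimension $O(d)$ when $d$ terms are added?* The linear-space bound [4] gives a sufficient condition, namely that the terms span a finite-dimensional space.

In this paper we prove that this condition is also necessary (Theorem 4). For continuous families on path-connected spaces, and for finite-valued families, its failure always costs a factor of order at least $\log d$ (Theorem 5). This holds even if each term has one parameter and is almost linear on its whole domain. We then apply the criterion to distances, unicolor clusters, likelihood-ratio tests, votes and neural networks.

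## 2 Methods

### 2.1 Problem definition and notations

All logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A class of sets *shatters* a finite set if it cuts out every subset of it. Its VC dimension is the supremum of the sizes of shattered sets.

**Additive regions:** Let $X$ be a nonempty set and $F$ a nonempty family of functions $X\to\mathbb R$. We denote by $V_F(d)$ the VC dimension of the class of regions

$$\Big\{\mathbf x\in X^d:\ \sum_{i=1}^d f_i(x_i)\le r\Big\},\qquad f_1,\dots,f_d\in F,\quad r\in\mathbb R .$$

The sum is called the *score* of $\mathbf x$. For example, $F=\{x\mapsto|x-c|: c\in\mathbb R\}$ gives the $\ell_1$ balls.

**Rank:** Fix a base point $o\in X$. Replacing each $f$ by $f-f(o)$ does not change the class, because $r$ is free. Unless stated otherwise, we therefore assume that $f(o)=0$ for all $f\in F$. The *rank* $R$ of $F$ is the dimension of the span of these normalized functions. Equivalently, it is the dimension of the span of $F$ modulo constants.

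### 2.2 Decoder framework

The lower bounds rest on two observations.

1. If the rank is at least $2^L$, then $L$ signed sums of evaluations can identify one of $2^L$ functions, one bit per sum.
2. A data point evaluates each chosen function only once, but evaluations of the other coordinates can stand in for the missing ones.

We state three lemmas that make this precise. All proofs are in the supplementary materials.

#### 2.2.1 Decoders

Let $L\ge1$, $\Sigma=\{-1,1\}^L$ and $N=2^L$. An **$(L,T)$-decoder** for $F$ consists of functions $f_\sigma\in F$ for $\sigma\in\Sigma$, and points $a_{t\tau},b_{t\tau}\in X$ for $t\in[L]$ and $\tau\in[T]$, such that

$$D_t(\sigma):=\sum_{\tau=1}^T\big(f_\sigma(a_{t\tau})-f_\sigma(b_{t\tau})\big)\quad\text{satisfies}\quad\sigma_tD_t(\sigma)>0\quad\text{for all }\sigma,t .$$

We will refer to the following two conditions.

- **(C)** $X$ is a path-connected topological space and every $f\in F$ is continuous.
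- **(D)** $F$ is infinite and all its functions take values in one finite set.

**Lemma 1.** *If $2^L\le R$, then $F$ has an $(L,T)$-decoder for some finite $T$. Under (C) or (D), one can take $T=2^L$. Moreover, (D) implies $R=\infty$.*

#### 2.2.2 Sharing coordinates between evaluations

Fix an $(L,T)$-decoder, a prime $u\ge2T$ and an integer $v\ge2$. We index the coordinates by

$$Q=\mathbb F_u^2\times[v],\qquad q=|Q|=u^2v .$$

Choose $2T$ distinct directions in the plane $\mathbb F_u^2$. Denote the lines through $z$ in these directions by $\Lambda_1(z),\dots,\Lambda_T(z)$ and $\Lambda'_1(z),\dots,\Lambda'_T(z)$. For $j=(z,h)\in Q$, put

$$A_\tau(j)=(\Lambda_\tau(z)\setminus\{z\})\times([v]\setminus\{h\}),\qquad B_\tau(j)=(\Lambda'_\tau(z)\setminus\{z\})\times\{h\}.$$

These $2T$ sets are pairwise disjoint, since distinct lines through $z$ meet only at $z$. We can therefore define $qL$ **data points** $\mathbf x^{j,t}\in X^Q$, for $j\in Q$ and $t\in[L]$, by

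$$x^{j,t}_i=\begin{cases}a_{t\tau}&\text{if }i\in A_\tau(j),\\ b_{t\tau}&\text{if }i\in B_\tau(j),\\ o&\text{otherwise.}\end{cases}$$

The **check sets** are the columns $\{z\}\times[v]$ and the sets $\Lambda\times\{h\}$, where $\Lambda$ is a line in one of the chosen directions. They form $2T+1$ partitions of $Q$, and their number is $q(1/v+2T/u)$.

A **word** $\pi\in\Sigma^Q$ selects the function $f_{\pi_i}$ in coordinate $i$. Its **profile** records how often each symbol occurs in each check set.

**Lemma 2.** *Under the word $\pi$, the score of $\mathbf x^{j,t}$ is*

$$D_t(\pi_j)+E_\pi(j,t),\qquad\text{where}\qquad E_\pi(j,t)=\sum_{\text{check sets }S\ni j}e_\pi(S,t).\tag{1}$$

*The numbers $e_\pi(S,t)$ depend on $\pi$ only through its profile. If all the values $f_\sigma(a_{t\tau})$ and $f_\sigma(b_{t\tau})$ have absolute value at most $\eta$, then $|e_\pi(S,t)|\le uv\eta$.*

Recovering a symbol from many disjoint sets, such as punctured lines, is a standard idea in coding theory. It underlies codes for private information retrieval [14]. Here each set carries a different evaluation of the same chosen function, and the factor $[v]$ supplies both signs.

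#### 2.2.3 Removing the interference

The first term of (1) reads bit $t$ of the symbol $\pi_j$. The second term is interference. There are far fewer profiles than words, so many words have exactly the same interference. A fixed block of extra coordinates then cancels it for all of them.

**Lemma 3.** *If $F$ has an $(L,T)$-decoder, then $V_F(d)\ge dL/40$ for every $d\ge2^{26}(2^LT)^6$.*

## 3 Results

### 3.1 Characterization of linear capacity

**Theorem 4.** *Let $F$ be any nonempty family of real functions, and let $R$ be its rank. If $R<\infty$, then $V_F(d)\le Rd+1$ for all $d$. If $R=\infty$, then $V_F(d)/d\to\infty$.*

The first statement is the classical bound [4]. Our contribution is the converse. The value $V_F(d)=\infty$ is allowed throughout.

### 3.2 The gap between $d$ and $d\log d$

**Theorem 5.** *Suppose that $F$ satisfies (C) or (D) and has rank $1\le R\le\infty$. Then for every $d\ge1$,*

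$$V_F(d)\ \ge\ \frac1{1000}\,d\log\min(R,d).$$

*In particular, either $V_F(d)=O(d)$ or $V_F(d)=\Omega(d\log d)$.*

The constant does not depend on $F$, however close $F$ is to a family of low rank. For compact parametric families we obtain the best universal constant up to a factor of two.

**Theorem 6.** *Let $X$ be a compact convex subset of a Euclidean space, $C$ a compact connected metric space, and $K:X\times C\to\mathbb R$ continuous. If $F=\{K(\cdot,c):c\in C\}$ has infinite rank, then*

$$V_F(d)\ge(\tfrac12-o(1))\,d\log d .$$

*The constant $\frac12$ cannot be replaced by a number larger than $1$.*

Unlike Theorem 4, the gap needs some assumption on $F$.

**Theorem 7.** *For every function $g$ with $g(d)\to\infty$, there is a family $F$ of infinite rank on a countable set such that $V_F(d)\le d\,g(d)$ for all large $d$.*

### 3.3 Distances and unicolor clustering

An *exponential polynomial* is a finite sum of functions $P(s)e^{\lambda s}$, where $P$ is a polynomial and $\lambda\in\mathbb C$.

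**Corollary 8.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous. The regions $\{\mathbf x\in\mathbb R^d:\sum_i\varphi(x_i-c_i)\le r\}$ have VC dimension $O(d)$ if $\varphi$ is an exponential polynomial, and $\Omega(d\log d)$ otherwise. In particular, for fixed $0<p<\infty$, the $\ell_p$ balls have VC dimension $O(d)$ if $p$ is an even integer, and $\Omega(d\log d)$ otherwise.*

For $p=1$ this matches the upper bound of [8]. The superlinear case also includes the Huber loss and the Cauchy loss $\log(1+s^2)$.

**Corollary 9.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous, not affine, and piecewise rational with finitely many pieces. For $n\ge2$ and $1\le k\le n$, consider the regions*

$$\Big\{\mathbf x\in\mathbb R^n:\ \sum_{i\in I}w_i\,\varphi(x_i-c_i)\le r\Big\},\qquad I\subseteq[n],\ |I|=k,$$

*either with all $w_i=1$ (UCDR) or with free $w_i\in[0,1]$ (WUCDR). Their VC dimension is $\Theta(k\log(2n/k))$ if $\varphi$ is a polynomial, and $\Theta(k\log n)$ otherwise. The constants depend only on $\varphi$.*

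Thus the two classes of $\ell_1$ regions in [1] have VC dimension $\Theta(k\log n)$. If few genes are selected from many, say $k\le\sqrt n$, the Euclidean and $\ell_1$ distances have the same order of capacity. On a panel of genes fixed in advance ($k=n$), the choice of $\ell_1$ costs a logarithmic factor.

### 3.4 Likelihood ratios, votes and networks

**Corollary 10.**

*(a) Let $\{p_\theta\}$ be a family of everywhere positive densities on $X$. The tests*

$$\prod_{i=1}^d p_{\theta_i}(x_i)\ \ge\ s\prod_{i=1}^d p_{\theta'_i}(x_i),$$

*with all $\theta_i$, $\theta'_i$ and $s>0$ free, have VC dimension $O(d)$ if and only if $\{p_\theta\}$ lies in a finite-dimensional exponential family. If it does not, and the densities are continuous on a path-connected space, the VC dimension is $\Omega(d\log d)$.*

*(b) If $F$ is any infinite family of $\{0,1\}$-valued functions of finite VC dimension, then $V_F(d)=\Theta(d\log d)$.*

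*(c) Let $\psi:\mathbb R\to\mathbb R$ be continuous. The networks $\sum_{i=1}^d\psi(w_ix_i+b_i)\le r$ have VC dimension $O(d)$ if $\psi$ is a polynomial, and $\Omega(d\log d)$ otherwise. If $\psi$ is real analytic and not a polynomial, the lower bound persists when the inputs $x_i$, the weights $w_i$ and the biases $b_i$ are confined to three arbitrarily short open intervals.*

Part (a) is a counterpart of the Pitman–Koopman–Darmois theorem [15], which characterizes exponential families by sufficient statistics of bounded dimension. Part (c) shows that superlinear capacity does not require units that imitate the threshold gates of [9, 10].

## 4 Conclusion and future works

We have shown that an additive rule has at most linear VC dimension only when its terms are built from finitely many fixed features. For continuous families on path-connected spaces and for finite-valued families, every other rule has VC dimension $\Omega(d\log d)$.

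These are worst-case statements. The shattered sets may be separated with very small margins, and we make no claim about a particular genetic dataset or about running time. Two quantitative questions remain. The best constant in Theorem 6 lies between $\frac12$ and $1$. For non-integer $p$, we have not proved an upper bound matching the $\Omega(d\log d)$ lower bound for $\ell_p$ balls.

## Supplementary materials

### S.1 Known facts

**Remark 1** (Dudley [4]). *If $G$ is a $D$-dimensional space of real functions, the sets $\{g\le0\}$ with $g\in G$ have VC dimension at most $D$.*

**Remark 2** (Sauer–Shelah [16]). *A class of VC dimension at most $D$ cuts out at most $\sum_{i\le D}\binom mi$ subsets of an $m$-element set.* This sum is at most $(m+1)^D$, and at most $(em/D)^D$ when $m\ge D\ge1$. When $D\le m/10$, the binary entropy bound makes it at most $2^{0.47m}$.

**Remark 3** (Warren's bound, as stated in [17]). *If $m\ge s$, then $m$ polynomials of degree at most $g\ge1$ in $s$ real variables have at most $(8egm/s)^s$ sign patterns in $\{-,0,+\}^m$.*

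**Remark 4** ([18]). *The translates of a continuous function on $\mathbb R$ span a finite-dimensional space if and only if the function is an exponential polynomial.*

**Remark 5** ([19]). *If $\psi$ is continuous and not a polynomial, the functions $x\mapsto\psi(wx+b)$ span a dense subspace of $C[0,1]$.*

### S.2 Existence of decoders

*Proof of Lemma 1.* Choose $N=2^L$ linearly independent functions $f_\sigma\in F$, and put $\Phi(x)=(f_\sigma(x))_{\sigma\in\Sigma}\in\mathbb R^N$. Then $\Phi(o)=0$, and there are points $y_1,\dots,y_N$ whose images form a basis of $\mathbb R^N$. For each $t$, we need a sum of $T$ differences $\Phi(a)-\Phi(b)$ in the open orthant with sign vector $(\sigma_t)_{\sigma\in\Sigma}$.

**General case.** An open orthant contains arbitrarily large balls, so it contains an integer combination of the vectors $\Phi(y_k)$. This combination is a finite sum of differences $\Phi(y_k)-\Phi(o)$ and $\Phi(o)-\Phi(y_k)$. Padding with $\Phi(o)-\Phi(o)$ gives the $L$ sums a common length $T$.

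**Case (C).** We use the fact that a sum of $N$ continua in independent directions has interior points. It is due to Banakh, Jabłońska and Jabłoński [20], and we include the short argument for paths.

Join $o$ to $y_k$ by a path, and let $\gamma_k:[0,1]\to\mathbb R^N$ be its image under $\Phi$. Work temporarily in the basis $\mathbf e_k=\Phi(y_k)$. Extend $\gamma_k$ continuously to $\mathbb R$ by $\gamma_k(s+1)=\gamma_k(s)+\mathbf e_k$, and put

$$G(\mathbf s)=\sum_{k=1}^N\gamma_k(s_k).$$

The map $G(\mathbf s)-\mathbf s$ is continuous and $\mathbb Z^N$-periodic, hence bounded. For any $\mathbf y\in\mathbb R^N$, the map $\mathbf s\mapsto\mathbf y-(G(\mathbf s)-\mathbf s)$ therefore sends a large closed ball into itself. By Brouwer's theorem it has a fixed point, so $G$ is surjective.

It follows that the integer translates of the compact set $Z=G([0,1]^N)$ cover $\mathbb R^N$. By Baire's theorem, $Z$ has an interior point. Thus $Z-Z$ is a neighborhood of $0$ and meets every open orthant of the original coordinates. Every element of $Z-Z$ is a sum of $N$ differences $\Phi(a)-\Phi(b)$, so $T=N$ suffices.

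**Case (D).** Here we choose the functions differently. Start with $F_0=F$. Given an infinite $F_{s-1}$, choose a point $y_s$ at which its members do not all agree. Let $F_s\subset F_{s-1}$ be an infinite subfamily with a common value at $y_s$. Choose $g_s\in F_{s-1}$ with a different value there.

By the pigeonhole principle and Ramsey's theorem, we can pass to an infinite subsequence on which

$$g_k(y_s)=\begin{cases}\alpha&k<s,\\ \gamma&k=s,\\ \beta&k>s,\end{cases}\qquad\text{with }\gamma\ne\beta .$$

Then $g_{2k}(y_{2s})-g_{2k}(y_{2s-1})$ equals $\gamma-\beta$ if $k=s$, and $0$ otherwise. This shows that $R=\infty$.

Enumerate $\Sigma$ as $\sigma^1,\dots,\sigma^N$ and put $f_{\sigma^k}=g_{2k}$. Let $(a_{t\tau},b_{t\tau})$ be $(y_{2\tau},y_{2\tau-1})$ if $\sigma^\tau_t(\gamma-\beta)>0$, and the reversed pair otherwise. Then $D_t(\sigma)=|\gamma-\beta|\sigma_t$, with $T=N$. $\square$

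### S.3 From decoders to shattered sets

*Proof of Lemma 2.* For $j=(z,h)$, inclusion–exclusion gives

$$\begin{aligned}\mathbf 1_{A_\tau(j)}&=\mathbf 1_{\{j\}}+\mathbf 1_{\Lambda_\tau(z)\times([v]\setminus\{h\})}-\mathbf 1_{\{z\}\times[v]},\\ \mathbf 1_{B_\tau(j)}&=-\mathbf 1_{\{j\}}+\mathbf 1_{\Lambda'_\tau(z)\times\{h\}}.\end{aligned}\tag{2}$$

Write $H(S,y)=\sum_{i\in S}f_{\pi_i}(y)$. Since all functions vanish at $o$, the score of $\mathbf x^{j,t}$ is

$$\sum_{\tau=1}^T\big(H(A_\tau(j),a_{t\tau})+H(B_\tau(j),b_{t\tau})\big).\tag{3}$$

Substitute (2) into (3). The terms $\pm\mathbf 1_{\{j\}}$ contribute $D_t(\pi_j)$. The remaining terms give (1) with

$$\begin{aligned}e_\pi(\{z\}\times[v],t)&=-\sum_\tau H(\{z\}\times[v],a_{t\tau}),\\ e_\pi(\Lambda_\tau(z)\times\{h\},t)&=\sum_{h'\ne h}H(\Lambda_\tau(z)\times\{h'\},a_{t\tau}),\\ e_\pi(\Lambda'_\tau(z)\times\{h\},t)&=H(\Lambda'_\tau(z)\times\{h\},b_{t\tau}).\end{aligned}$$

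The last two expressions depend on the line but not on the choice of $z$ on it, so they are well defined. Every $H$ on the right is taken over a check set, so it is determined by the profile. Each right side is a sum of at most $uv$ values at decoder points, which proves the last claim. $\square$

*Proof of Lemma 3.* By Bertrand's postulate, choose a prime $u$ with $(12NT)^2\le u\le2(12NT)^2$. Then $2u^3\le2^{26}(NT)^6\le d$. Put $v=\lfloor d/(2u^2)\rfloor$, so that $v\ge u$ and $d/4\le q\le d/2$. We use the $m=qL$ points of Section 2.2.2.

**First step: many words have the same profile.** On a check set of size $s\in\{u,v\}$ there are at most $(s+1)^N$ possible vectors of symbol counts. A partition of $Q$ into such sets has $q/s$ parts. Since $\log(s+1)\le2\sqrt s$ and $s\ge u$, the logarithm of the number of profiles is at most

$$(2T+1)\,qN\,\frac2{\sqrt u}\ \le\ \frac{6NTq}{\sqrt u}\ \le\ \frac q2\ \le\ \frac m2 .$$

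There are $2^m$ words, so some set $W$ of at least $2^{m/2}$ words has a common profile. Fix $\pi^*\in W$. By Lemma 2, $E_\pi=E_{\pi^*}$ for every $\pi\in W$.

**Second step: cancel the common interference.** Let $y_1,\dots,y_{2TL}$ be the list of all points $a_{t\tau}$ and $b_{t\tau}$, with repetitions. Subtracting $D_t(\pi^*_j)$ from (3) gives

$$E_{\pi^*}(j,t)=\sum_{\sigma\in\Sigma}\sum_{k=1}^{2TL}\kappa^{j,t}_{\sigma,k}\,f_\sigma(y_k)$$

with integer coefficients. Each nonzero coefficient is a symbol count in one set $A_\tau(j)$ or $B_\tau(j)$, changed by at most $1$. Hence $|\kappa^{j,t}_{\sigma,k}|\le uv$.

For every pair $(\sigma,k)$, add $2uv$ new coordinates in which we always select $f_\sigma$. In the point $\mathbf x^{j,t}$, set $uv-\kappa^{j,t}_{\sigma,k}$ of these coordinates to $y_k$ and the others to $o$. Together, the new coordinates contribute

$$r-E_{\pi^*}(j,t),\qquad\text{where}\qquad r=uv\sum_{\sigma,k}f_\sigma(y_k).$$

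The number $r$ does not depend on $(j,t)$. There are $4NTL\,uv\le u^2v=q$ new coordinates, because $L\le N$. We have thus used at most $2q\le d$ coordinates. Set any remaining coordinates to $o$ in all points.

**Third step: count the subsets.** For $\pi\in W$, the extended point $\mathbf x^{j,t}$ has score $r+D_t(\pi_j)$. It lies in the region with threshold $r$ exactly when bit $t$ of $\pi_j$ is $-1$. Distinct words in $W$ therefore cut out distinct subsets of the $m$ points. Since $|W|\ge2^{m/2}>2^{0.47m}$, Remark 2 gives $V_F(d)>m/10\ge dL/40$. $\square$

### S.4 Proofs of the main theorems

*Proof of Theorem 4.* If $R<\infty$, the functions $\sum_if_i(x_i)-r$ lie in a space of dimension at most $Rd+1$, and Remark 1 applies. If $R=\infty$, Lemma 1 gives a decoder for every $L$. By Lemma 3, $\liminf_d V_F(d)/d\ge L/40$ for every $L$. $\square$

*Proof of Theorem 5.* The case $R=1$ is trivial. If $R\ge2$, there are $f,g\in F$ and $y\in X$ with $f(y)\ne g(y)$. Take the $d$ points that have $y$ in one coordinate and $o$ in all others. They are shattered by choosing $f$ or $g$ in each coordinate and a threshold between $f(y)$ and $g(y)$. Thus

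$$V_F(d)\ge d\qquad\text{whenever }R\ge2.\tag{4}$$

Put $\mu=\log\min(R,d)$. If $\mu\le100$, then (4) suffices. Otherwise let $L=\lfloor(\mu-26)/12\rfloor\ge\mu/24$. Since $2^L\le R$, Lemma 1 gives an $(L,2^L)$-decoder. Since $2^{26+12L}\le d$, Lemma 3 gives $V_F(d)\ge d\mu/960$. $\square$

*Proof of Theorem 6.* We now cancel the interference for every word, using one adjustable coordinate for each number $e_\pi(S,t)$.

**Parameters.** Let $d$ be large and $\lambda=(\log d)^2$. Choose a prime $u$ between $\sqrt d/(2\lambda)$ and $\sqrt d/\lambda$, and put

$$v=\big\lfloor(1-2/\log d)\,d/u^2\big\rfloor .$$

Let $T=2^L$ be the largest power of two that is at most $u/(2\lambda)$. Then $v\ge\lambda$, $q=(1-o(1))d$ and $L=(\frac12-o(1))\log d$. There are at most $2q/\lambda$ check sets.

**An adjustable value.** Since $R\ge2$, there are $y,y'\in X$ such that $K(y,c)-K(y',c)$ is not constant in $c$. Its range is a compact interval, whose length we call $4\rho$. Whatever base point $o$ we choose, one of $K(y,c)-K(o,c)$ and $K(y',c)-K(o,c)$ has a range of length at least $2\rho$. So there is $y^*\in\{y,y'\}$ such that the normalized values $f(y^*)$, $f\in F$, fill an interval $[\beta-\rho,\beta+\rho]$. The number $\rho$ does not depend on $o$.

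**A decoder with small values.** By uniform continuity, $X$ is a finite union of convex pieces on each of which every $f\in F$ varies by at most $\eta=\rho/(uv)$. The restriction of $F$ to some piece has infinite rank, since otherwise $F$ would have finite rank. Choose $o$ in that piece, and apply Lemma 1 on it to get an $(L,T)$-decoder. Lemma 2 gives $|e_\pi(S,t)|\le\rho$ for every word $\pi$.

**Cancellation.** Add a coordinate for each pair $(S,t)$, where $S$ is a check set and $t\in[L]$. In the point $\mathbf x^{j,t'}$, set this coordinate to $y^*$ if $j\in S$ and $t'=t$, and to $o$ otherwise. Given $\pi$, select in this coordinate a function with $f(y^*)=\beta-e_\pi(S,t)$.

Every $j$ lies in exactly $2T+1$ check sets. By (1), the score of $\mathbf x^{j,t}$ becomes $D_t(\pi_j)+(2T+1)\beta$. Hence all $qL$ points are shattered. The number of coordinates is at most $q(1+2L/\lambda)\le q(1+2/\log d)\le d$, and we pad with $o$ as before. This proves the lower bound.

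**Limit on the constant.** Take $K(x,c)=1/(x+c)$ on $[0,1]\times[1,2]$. The rank is infinite because these functions have distinct poles. After clearing the positive denominators, membership of a point is a polynomial inequality of degree at most $d+1$ in the $d+1$ variables $c_1,\dots,c_d,r$. By Remark 3, a shattered set of size $m\ge d+1$ satisfies $2^m\le(8em)^{d+1}$. Hence $m\le(1+o(1))d\log d$. $\square$

*Proof of Theorem 7.* We do not normalize the functions in this proof. Choose positive integers $d_1<d_2<\cdots$ such that $g(d)\ge k+3$ whenever $d\ge d_k$. List the pairs $(s,t)$ of positive integers in increasing order of $s+t\sqrt2$, and let $k(s,t)$ be the position of $(s,t)$. Define

$$f_t(s)=\varepsilon_{k(s,t)},\qquad\varepsilon_1=1,\qquad\varepsilon_{k+1}=\varepsilon_k/\rho_k,$$

where the integers $\rho_k>2d_k$ are chosen inductively. Let $F=\{f_1,f_2,\dots\}$.

**The rank is infinite.** In the leading $N\times N$ minor of the matrix $(f_t(s))$, the entry $(N,N)$ is the last to be chosen. Its coefficient is the preceding leading minor. If that minor is nonzero, at most one value of this entry makes the new minor vanish. We choose the $\rho_k$ to avoid these values.

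**The capacity is small.** Suppose that $d_{n-1}\le d<d_n$, so that $\rho_k>2d$ for all $k\ge n$. Fix a finite shattered set and one region for each of its subsets. Only entries with positions up to some $k_{\max}>n$ are involved.

Define $\varepsilon'_k=\varepsilon_k$ for $k\le n$, and $\varepsilon'_{k(s,t)}=M^{-s-t\sqrt2}$ for $k(s,t)>n$. Take $M$ so large that $\varepsilon'_{k+1}<\varepsilon'_k/(2d)$ for $n\le k<k_{\max}$.

Under any one of the fixed rules, the difference between the scores of two points is $\sum_kz_k\varepsilon_k$, where the $z_k$ are integers and $\sum_k|z_k|\le2d$. The part with $k\le n$ is an integer multiple of $\varepsilon_n$. If this part is nonzero, it determines the sign of the difference. Otherwise the first nonzero $z_k$ with $k>n$ determines the sign, and the difference is zero if there is none. The same rule gives the sign of $\sum_kz_k\varepsilon'_k$.

Replacing $\varepsilon$ by $\varepsilon'$ therefore preserves the order of the scores. After the thresholds are adjusted, the set is still shattered. The new matrix differs from the rank-one matrix $M^{-s}M^{-t\sqrt2}$ in at most $n$ entries, so its rank is at most $n+1$. By Remark 1,

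$$V_F(d)\le(n+1)d+1\le(n+2)d\le d\,g(d).\qquad\square$$

### S.5 Proofs of the corollaries

*Proof of Corollary 8.* Apply Theorems 4 and 5 to the translates of $\varphi$, using Remark 4. An exponential polynomial extends to an entire function. The function $|s|^p$ is a polynomial if $p$ is an even integer, and is not analytic at $0$ otherwise. $\square$

*Proof of Corollary 9.* Let $F$ be the family of translates of $\varphi$. Its rank $R$ is at least $2$ because $\varphi$ is not affine. An entire function that is rational on an interval is a polynomial. So, by Remark 4, $R$ is finite exactly when $\varphi$ is a polynomial.

For the lower bounds, unit weights suffice. Fixing $I$ gives VC dimension at least $V_F(k)$. This is at least $k$ by (4), and at least $(k\log k)/1000$ if $R=\infty$.

Next let $L=\lfloor\log(n/k)\rfloor$, and choose $y,y'$ with $\varphi(y)\ne\varphi(y')$. Form $k$ disjoint blocks of coordinates, each indexed by $\{-1,1\}^L$. For $s\in[k]$ and $t\in[L]$, take the point that has $y$ at the coordinates $\sigma$ of block $s$ with $\sigma_t=1$, and $y'$ everywhere else. Selecting one coordinate per block, with $\mathbf c=0$, shatters these $kL$ points. The maximum of $kL$ and $V_F(k)$ has at least the claimed order in both cases.

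For the upper bounds, allow free weights and suppose that $m$ points are shattered. If $\varphi$ is a polynomial and $m\ge Rk+1$, then Remarks 1 and 2 give

$$2^m\le\Big(\frac{en}k\Big)^k\Big(\frac{em}{Rk+1}\Big)^{Rk+1},$$

so $m=O(k\log(2n/k))$.

For general $\varphi$, fix $I$. Split the range of each $c_i$ into $O(m)$ intervals on which, for each of the $m$ points, $\varphi(x_i-c_i)$ is a single rational function without poles. On a product of these intervals, multiply each membership inequality by the squares of its denominators. This gives polynomials of degree $O(k)$ in $2k+1$ variables. For $m\ge2k+1$, Remark 3 yields $2^m\le n^k(C_\varphi m)^{3k+1}$ for a constant $C_\varphi$. Hence $m=O(k\log n)$. $\square$

*Proof of Corollary 10.* (a) The tests are the additive regions of $F=\{\log(p_{\theta'}/p_\theta)\}$. Fix $\theta_0$. This family has finite rank exactly when the functions $\log(p_\theta/p_{\theta_0})$ span a finite-dimensional space. Equivalently, there are finitely many functions $T_1,\dots,T_k$ such that

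$$p_\theta(x)=p_{\theta_0}(x)\exp\Big(\sum_{i=1}^k\eta_i(\theta)T_i(x)-A(\theta)\Big)\qquad\text{for all }\theta,x .$$

Theorems 4 and 5 now apply.

(b) The lower bound is Theorem 5 under (D). If $F$ has VC dimension $D$ and $m$ points are shattered, Remark 2 gives $2^m\le(d+2)(m+1)^{Dd}$. Hence $m=O(d\log d)$.

(c) The family $\{x\mapsto\psi(wx+b)\}$ has finite rank if $\psi$ is a polynomial. Otherwise it has infinite rank by Remark 5, and Theorem 5 applies. If $\psi$ is also analytic, then for every $N$ the determinant $\det[\psi(w_tx_s+b_t)]_{s,t\le N}$ is a nonzero analytic function on $\mathbb R^{3N}$. It cannot vanish on a nonempty open box. The restricted family therefore still has infinite rank and satisfies (C). $\square$
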